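\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Validation of Matching by Targeted Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We give probably approximately correct (PAC) bounds on the precision and recall of a matching algorithm that is trained on every verified node. Le et al.\ validate one holdout algorithm and count each disagreement with it as an error. We use several holdout algorithms and verify nodes on which consecutive ones disagree. The bounds hold for every training method. If withholding $v$ verified nodes changes the matches of at most a fraction $\omega(v)$ of all nodes, then our bounds fall short of the truth by order $(L\int_L^\infty \omega(v)^2v^{-2}dv)^{1/2}$, where $e^{-L}$ is the failure probability. We prove that this is optimal among black-box methods for every modulus $\omega$, and we find the optimum for each number of holdout algorithms. For $n$ verified nodes and $\omega(v)=v/n$, the shortfall drops from $n^{-1/3}$ to $n^{-1/2}$, using $O(\log\log n)$ holdout algorithms.
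\end{abstract}}
\maketitle

\section{Introduction}
\IEEEPARstart{V}{erified} matches are the scarce resource in network reconciliation. Deciding whether profiles in two social networks belong to one person may take a human reviewer, and each such decision has two uses. It can seed an algorithm that spreads matches through the networks \cite{korula}, or it can test that algorithm. We would like every decision to serve both purposes.

Le et al.\ \cite{le} show how to do so by the withhold-and-gap method \cite{wag}. They withhold $v$ of the $n$ verified nodes, validate a holdout algorithm trained on the rest, and deduct its rate of disagreement with the complete algorithm, which is trained on all $n$. The deductions have order
\begin{equation}\label{eq:old}
\omega(v)+\sqrt{L/v},\qquad L=\ln(1/\delta),
\end{equation}
where $\omega(v)$ is the rate of disagreement and $\delta$ is the failure probability. The two terms pull $v$ in opposite directions. Recent certificates for neural networks \cite{bazinet,goring} also deduct the whole rate of disagreement with a surrogate. For nearest neighbor classifiers, Bax, Weng, and Tian \cite{speculate} improve the $n^{-1/3}$ range of Devroye and Wagner \cite{dw} to $\sqrt{(\ln n)/n}$, by an argument that depends on locality. For limits on other kinds of black-box evaluation, see \cite{luo}.

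We combine two known ideas. The first is to estimate a telescoping sum term by term, as in multilevel Monte Carlo \cite{giles} and, for models trained on nested samples, Recursive PAC-Bayes \cite{rpb}. The second is to spend labels where models disagree \cite{cal,sawade}. In particular, Balachandran \cite{bala} shows that the number of labels needed to compare two given models is quadratic in their rate of disagreement. Our difficulty is that each node verified for a comparison also changes the algorithm to be validated.

This paper strengthens the complete recall and precision theorems of \cite{le} by replacing (\ref{eq:old}) with
\begin{equation}\label{eq:new}
W(v_1,\dots,v_K)=\omega(v_1)+\Big(L\sum_{k=1}^{K}\frac{\omega(v_{k+1})^2}{v_k}\Big)^{1/2},
\end{equation}
for $K$ holdout algorithms that withhold $v_1\le\dots\le v_K$ nodes. Here $v_{K+1}=n$ and $\omega(n)=1$, so $K=1$ gives (\ref{eq:old}). We also prove that the best choice of sizes in (\ref{eq:new}) is optimal up to absolute constants. For fixed $\delta$, two examples are:
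\begin{center}
\begin{tabular}{lcc}
\hline
Holdout algorithms & $\omega(v)=v/n$ & $\omega(v)=\sqrt{v/n}$\\ \hline
one, as in \cite{le} & $n^{-1/3}$ & $n^{-1/4}$\\
two & $n^{-3/7}$ & $n^{-1/3}$\\
three & $n^{-7/15}$ & $n^{-3/8}$\\
$\log_2 n$ or more & $n^{-1/2}$ & $\sqrt{(\ln n)/n}$\\ \hline
\end{tabular}
\end{center}

Like those of \cite{le}, our bounds are valid with no assumption about the networks or the training method, and every verified node is used for training. We ask for two more things: some extra training runs, and the freedom to choose some of the nodes to be verified. Both are needed. With one holdout algorithm, (\ref{eq:old}) cannot be improved in order. With a uniform sample and polylogarithmically many holdout algorithms, no black-box method does better than $n^{-1/3-o(1)}$ in the last column.

Section \ref{sec:means} gives the concentration bound we need. Sections \ref{sec:holdout} and \ref{sec:complete} validate holdout and complete algorithms. Section \ref{sec:opt} establishes optimality, with the lower bounds proved in the appendix. Sections \ref{sec:ext} to \ref{sec:disc} contain extensions, numerical values, and open questions.

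\section{Bounds for Population Means}\label{sec:means}
All samples are drawn uniformly without replacement from the population named. Following \cite{le}, write $p^+(X,S,f,a,b,\delta)$ and $p^-(X,S,f,a,b,\delta)$ for upper and lower bounds on the mean of $f:X\to[a,b]$ that are computed from a sample $S$ and fail with probability at most $\delta$. One choice is the sample mean plus or minus $(b-a)\sqrt{\ln(1/\delta)/(2|S|)}$. It follows from an inequality of Hoeffding \cite[Sections 4 and 6]{hoeffding}: if $\mu$ is the population mean and $\bar f$ is the mean of a size-$s$ sample, then
\begin{equation}\label{eq:hoeff}
\E\, e^{\lambda(\mu-\bar f)}\le e^{\lambda^2(b-a)^2/(8s)}\quad\text{for all real }\lambda .
\end{equation}

We need a version for several populations, each chosen after seeing the earlier samples. Fix $V_0>0$ in advance. For $V\ge0$, let $J$ be the least nonnegative integer with $V\le 2^JV_0$, and define
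\begin{equation}
\epsilon(V)=\sqrt{2^{J+1}V_0\ln\frac{(J+1)(J+2)}{\delta}} .
\end{equation}
The next lemma is a standard peeling argument.

\begin{lemma}\label{lem:seq}
In each of a fixed number of rounds, let the past determine a population $D$, a function $f:D\to[a,b]$, a weight $d\ge0$, and a size $s\ge1$. Then sample $\min(s,|D|)$ elements of $D$. Summing over rounds, let
\[
Z=\sum d\,(\mu-\bar f),\qquad V=\sum\frac{d^2(b-a)^2}{4s},
\]
where means over an empty set are zero. Each of the events $Z>\epsilon(V)$ and $Z<-\epsilon(V)$ has probability at most $\delta$.
\end{lemma}
\begin{IEEEproof}
Inequality (\ref{eq:hoeff}) holds in each round conditionally on the past, trivially so if the sample is all of $D$. Hence $\E\exp(\lambda Z-\lambda^2V/2)\le1$. For $z>0$ and an integer $j\ge0$, Markov's inequality with $\lambda=z/(2^jV_0)$ gives
\[
\Pr\{Z>z,\ V\le2^jV_0\}\le \exp\big(-z^2/(2^{j+1}V_0)\big).
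\]
So $\Pr\{Z>\epsilon(V),\,J=j\}\le\delta/((j+1)(j+2))$, and these bounds sum to $\delta$. The same argument applies to $-Z$.
\end{IEEEproof}

\section{Validation for Holdout Algorithms}\label{sec:holdout}
We match nodes of $X$ to nodes of $Y$. Let $N=|X|\ge n$ and $\mu(f)=\frac1N\sum_{x\in X}f(x)$. For a set of matches $M\subseteq X\times Y$, let $M(x)$ consist of those that involve $x$. The true matches are $T$, and verifying $x$ reveals $T(x)$. A training method $A$ takes a set $U$ of verified nodes, with their true matches, and returns a set of matches $A(U)$. It may use the unlabeled network data in any way.

Define the recall loss and the precision loss of $M$ at $x$ by
\begin{equation}
\ell^r_M(x)=\frac{|T(x)-M(x)|}{|T(x)|},\qquad
\ell^p_M(x)=\frac{|M(x)-T(x)|}{|M(x)|},
\end{equation}
with $0/0=0$. We write $\ell_M$ for either one. Both lie in $[0,1]$ and depend on $M$ only through $M(x)$.

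\subsection{Sampling Procedure}
Choose integers $0=v_0<v_1<\dots<v_K\le n$, and let $s_k=v_k-v_{k-1}$. Verify a sample $U_K$ of $n-v_K$ nodes from $X$. Then, for $k=K,K-1,\dots,1$:
\begin{enumerate}
\item Train the holdout algorithm $H_k=A(U_k)$.
\item If $k=K$, let $D_k=X-U_k$. Otherwise, let $D_k=\{x\in X-U_k: H_k(x)\ne H_{k+1}(x)\}$.
\item Verify a sample $S_k$ of $\min(s_k,|D_k|)$ nodes from $D_k$. If $|S_k|<s_k$, verify any $s_k-|S_k|$ further nodes.
\item Add the $s_k$ newly verified nodes to $U_k$ to form $U_{k-1}$.
\end{enumerate}
The complete algorithm is $C=A(U_0)$. It uses all $n$ verified nodes, and $H_k$ uses all but $v_k$ of them. The set $U_{K-1}$ is a uniform sample of $X$, so only the last $v_{K-1}$ nodes are targeted.

\subsection{Holdout Bound}
Let $g_K=\ell_{H_K}$, and let $g_k=\ell_{H_k}-\ell_{H_{k+1}}$ for $k<K$. Let $\bar g_k$ be the mean of $g_k$ over $S_k$, and let $d_k=|D_k|/N$. Define the observable quantities
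\begin{equation}
\hat\mu=\sum_{k=1}^K\Big(\frac1N\sum_{x\in U_k}g_k(x)+d_k\bar g_k\Big),
\qquad
V=\frac{d_K^2}{4s_K}+\sum_{k=1}^{K-1}\frac{d_k^2}{s_k}.
\end{equation}
Write $\hat\mu_r$ and $\hat\mu_p$ for the values of $\hat\mu$ under the two losses.

\begin{theorem}[Holdout Loss]\label{thm:holdout}
For every training method, $\mu(\ell_{H_1})\le\hat\mu+\epsilon(V)$ with probability at least $1-\delta$. Likewise, $\mu(\ell_{H_1})\ge\hat\mu-\epsilon(V)$ with probability at least $1-\delta$.
\end{theorem}
\begin{IEEEproof}
The function $g_k$ vanishes outside the disjoint sets $U_k$ and $D_k$. If $\mu_k$ is its mean over $D_k$, then
\[
\mu(g_k)=\frac1N\sum_{x\in U_k}g_k(x)+d_k\mu_k .
\]
Since $\sum_kg_k=\ell_{H_1}$, we have $\mu(\ell_{H_1})-\hat\mu=\sum_kd_k(\mu_k-\bar g_k)$. Both $D_k$ and $g_k$ are determined before $S_k$ is drawn. Also, $g_K$ lies in $[0,1]$, and the other $g_k$ lie in $[-1,1]$. Apply Lemma \ref{lem:seq}.
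\end{IEEEproof}

\section{Validation for Complete Algorithms}\label{sec:complete}
Let $X'=\{x:T(x)\neq\emptyset\}$ and $X_C=\{x:C(x)\ne\emptyset\}$, and assume that they are nonempty. As in \cite{le}, complete recall and precision are
\[
R=\frac1{|X'|}\sum_{x\in X'}\frac{|C(x)\cap T(x)|}{|T(x)|},\qquad
P=\frac1{|X_C|}\sum_{x\in X_C}\frac{|C(x)\cap T(x)|}{|C(x)|}.
\]
Let $d_0$ be the fraction of nodes with $C(x)\ne H_1(x)$. Then
\begin{equation}\label{eq:gap}
|\mu(\ell_C)-\mu(\ell_{H_1})|\le d_0 .
\end{equation}
This is the only disagreement that we deduct in full, and $H_1$ may withhold as little as one node. Below, a bound that is negative, or whose denominator is not positive, is replaced by zero.

\begin{theorem}[Complete Recall]\label{thm:recall}
For every training method, with probability at least $1-2\delta$,
\begin{equation}
R\ge1-\frac{\hat\mu_r+\epsilon(V)+d_0}{p^-(X,U_{K-1},\one_{X'},0,1,\delta)} .
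\end{equation}
\end{theorem}
\begin{IEEEproof}
We have $1-R=\mu(\ell^r_C)/\mu(\one_{X'})$. By Theorem \ref{thm:holdout} and (\ref{eq:gap}), the numerator of the bound is at least $\mu(\ell_C^r)\ge0$, except with probability $\delta$. Since $U_{K-1}$ is a uniform sample, the denominator is at most $\mu(\one_{X'})$, except with probability $\delta$. Add the two failure probabilities.
\end{IEEEproof}

\begin{theorem}[Complete Precision]\label{thm:precision}
For every training method, with probability at least $1-\delta$,
\begin{equation}
P\ge1-\frac{\hat\mu_p+\epsilon(V)+d_0}{|X_C|/N} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
We have $1-P=\mu(\ell^p_C)N/|X_C|$. Use Theorem \ref{thm:holdout} and (\ref{eq:gap}).
\end{IEEEproof}

Theorem \ref{thm:precision} allows any number of matches per node. The precision theorem of \cite{le} treats $1+|H(x)-C(x)|/|C(x)|$ as lying in $[0,3]$, which restricts the sizes of the match sets.

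\section{Optimality of the Bounds}\label{sec:opt}
In this section and the appendix, $\delta\le1/20$, $L=\ln(1/\delta)$, and $n\ge L$.

A \emph{problem} consists of $X$, $Y$, $T$, and $A$. A black-box \emph{method} verifies $n$ nodes, runs $A$ on subsets of the nodes verified so far, and reports a number $B$. It sees the whole output of each run but has no other access to $A$. Its choices may be adaptive and random. A run on $n-u$ nodes with $u\ge1$ is a \emph{holdout of size $u$}. The run on all $n$ nodes produces $C$ and is not counted as a holdout.

A method is \emph{valid} if $\Pr\{B>R\}\le\delta$ for every problem. Its \emph{slack} on a class of problems is the least $\gamma\ge0$ such that $\Pr\{B\ge R-\gamma\}\ge3/4$ throughout the class. For precision, replace $R$ by $P$. All results below hold for both.

A \emph{modulus} is a concave nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(n)=1$. A problem is \emph{$\omega$-stable} if, whenever $U\subseteq U'$ and $|U'|\le n$, the outputs $A(U)$ and $A(U')$ differ on at most a fraction $\omega(|U'-U|)$ of the nodes. We measure slack on the $\omega$-stable problems with $|X|=N$ in which $T$ and each output of $A$ match at least half of the nodes. Stability is used only to measure slack, never for validity.

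Let $W_K$ be the minimum of (\ref{eq:new}) over nonempty, nondecreasing lists of at most $K$ integers in $[1,n]$, and let
\begin{equation}
W_*=\Big(L\int_L^\infty\frac{\omega(v)^2}{v^2}\,dv\Big)^{1/2}.
\end{equation}
Call a list \emph{doubling} if each entry is at least twice the one before. Since $\omega(w)^2/w\le2\int_w^{2w}\omega(v)^2v^{-2}dv$, every doubling list of numbers $w_i\ge L$ satisfies
\begin{equation}\label{eq:dyadic}
L\sum_i\frac{\omega(w_i)^2}{w_i}\le2W_*^2 .
\end{equation}

\begin{theorem}[Optimal Slack]\label{thm:opt}
There are absolute constants $c_1,c_2>0$ such that, for every modulus $\omega$ and every $K\ge1$:
\begin{enumerate}
\item[(a)] Theorems \ref{thm:recall} and \ref{thm:precision} give valid methods with at most $K$ holdouts and slack at most $c_2W_K$. If $K\ge\log_2n$, then $W_K\le5W_*$.
\item[(b)] For large enough $N$, every valid method has slack at least $c_1W_*$, however many holdouts it uses.
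\item[(c)] For large enough $N$, every valid method with $K$ holdouts whose sizes are fixed in advance has slack at least $c_1W_K$.
\end{enumerate}
\end{theorem}

In (c), the verified nodes, the training sets, and the order of the runs may still be adaptive, and the training sets need not be nested.

\begin{IEEEproof}[Proof of (a)]
Take a list attaining $W_K$. Keep its first entry, and then keep each entry that is at least twice the last one kept. If $w$ is kept and $v_{k+1}$ is the next entry kept, or the terminal value $n$, then $v_k<2w$. So $\omega(v_{k+1})^2/w\le2\omega(v_{k+1})^2/v_k$. Thus we obtain a doubling list with value $W\le\sqrt2\,W_K$.

Use this list in Section \ref{sec:holdout}, with $\delta/2$ in place of $\delta$ and with $V_0=2\sum_k\omega(v_{k+1})^2/v_k$. The resulting methods are valid. On a stable problem, $d_k\le\omega(v_{k+1})$ for $k\ge0$, and $s_k\ge v_k/2$. Hence $V\le V_0$ and $\epsilon(V)+d_0=O(W)$.

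By the second part of Theorem \ref{thm:holdout} and (\ref{eq:gap}), the numerator of either bound is at most $\mu(\ell_C)+O(W)$, except with probability $\delta/2$. For precision, the denominator is exact and at least $1/2$. For recall, use Hoeffding's bound for $p^-$. Its sample has at least $n/2$ nodes, so, except with probability $\delta/2$, it is at least $\mu(\one_{X'})-O(\sqrt{L/n})$. Note that $\sqrt{L/n}\le W$. If $W$ is below a small absolute constant, this denominator is at least $1/4$ and the slack is $O(W)$. Otherwise, $B\ge0$ gives the same conclusion.

Finally, consider the list of all numbers $2^{k-1}\lceil L\rceil\le n$ with $k\ge1$. It has at most $\log_2n$ entries. Concavity gives $\omega(v_1)\le2\omega(L)\le2W_*$ and $\omega(v_{k+1})\le2\omega(v_k)$. By (\ref{eq:dyadic}), its value is at most $(2+\sqrt8)W_*$.
\end{IEEEproof}

Parts (b) and (c) are proved in the appendix. We now evaluate $W_K$ for power laws. Grids like those below also arise for batched bandits \cite{perchet}.

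\begin{corollary}[Rates]
Let $\omega(v)=\min\{1,(v/n_0)^\alpha\}$, where $0<\alpha\le1$ and $4L\le n_0\le n$. Let $\eta=L/n_0$ and $G_k=\sum_{i=0}^k(2\alpha)^i$. Then
\begin{equation}\label{eq:rate}
\eta^{(1-1/G_K)/2}\le W_K\le(1+\sqrt{2K})\,\eta^{(1-1/G_K)/2}.
\end{equation}
With constants depending on $\alpha$, the order of $W_*$ is $\eta^\alpha$ for $\alpha<1/2$, $\sqrt{\eta\ln(1/\eta)}$ for $\alpha=1/2$, and $\sqrt\eta$ for $\alpha>1/2$. In the last case, as $\eta\to0$, a number of holdouts of order $\log\log(1/\eta)$ is necessary and sufficient for $W_K=O(\sqrt\eta)$.
\end{corollary}
\begin{IEEEproof}
A list with $v_1\ge n_0$ has $W\ge1$. From any other list we may delete the entries that are at least $n_0$ without increasing $W$. Suppose $r$ entries remain. Put $y_k=v_k/n_0$, $y_{r+1}=1$, $e_0=y_1^\alpha$, and $e_k=y_{k+1}^\alpha\sqrt{\eta/y_k}$. Then
\[
W=e_0+\Big(\sum_{k=1}^re_k^2\Big)^{1/2},\qquad \prod_{k=0}^re_k^{(2\alpha)^k}=\eta^{(G_r-1)/2}.
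\]
So some $e_k$ is at least $\eta^{(1-1/G_r)/2}$, which gives the left side of (\ref{eq:rate}). For $r=K$, the choice $y_k=\eta^{G_{K-k}/G_K}$ makes all the $e_k$ equal. Rounding $n_0y_k\ge L$ down at most doubles each $e_k^2$ and does not increase $e_0$, which gives the right side. The orders of $W_*$ follow by integration.

Let $\alpha>1/2$. By (\ref{eq:rate}), $W_K=O(\sqrt\eta)$ requires $G_K=\Omega(\log(1/\eta))$, so $K=\Omega(\log\log(1/\eta))$. Conversely, fix $\rho\in(1,2\alpha)$. Take the $y_k$, from the largest down, to be $\max\{\eta,2^{-\rho^i}\}$ for $i=0,1,\dots$, stopping at $\eta$. There are $O(\log\log(1/\eta))$ of them. Also, $e_0\le\sqrt\eta$ and $\sum_{k\ge1}e_k^2\le\eta\,(2+\sum_{i\ge0}2^{-(2\alpha-\rho)\rho^i})=O(\eta)$. Round as before.
\end{IEEEproof}

The next theorem, also proved in the appendix, shows what is lost without targeting.

\begin{theorem}[Uniform Samples]\label{thm:uniform}
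Suppose a valid method is handed a uniform sample of $n$ verified nodes and uses $K$ holdouts, whose sizes may be adaptive. For every integer $1\le v\le n$ and large enough $N$, its slack is at least
\[
\frac1{16}\min\Big\{\omega(v),\ \sqrt{\frac{L\,\omega(v)}{Kv}}\Big\}.
\]
\end{theorem}

For $\omega(v)=\min\{1,\sqrt{v/n}\}$ and $K\le L\sqrt n$, take $v=\lceil(L/K)^{2/3}n^{1/3}\rceil$. The slack is then $\Omega((L/(Kn))^{1/3})$. So, for fixed $\delta$, a uniform sample needs at least $n^{1/2-o(1)}$ holdouts to equal what targeting achieves with $\log_2n$.

\section{Extensions}\label{sec:ext}
\subsection{Unknown Stability}
The sizes $2^{k-1}\lceil L\rceil$ do not depend on $\omega$. Use them with $V_0=1/n$. Then $V\le2$, so $J=O(\log n)$, and $2^JV_0\le\max\{2V,1/n\}$. The proof of Theorem \ref{thm:opt}(a) shows that this one method has slack $O(W_*\sqrt{1+(\ln\ln n)/L})$ for all moduli at once.

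\subsection{Very Large Networks}
It may be too costly to compute matches for all of $X$. We can still draw $S_k$ by scanning unverified nodes in random order until $s_k$ members of $D_k$ appear or no nodes remain. Moreover,
\[
d_0+\sum_{k=1}^Kd_k\bar g_k=\mu\Big(\one_{\{C(x)\ne H_1(x)\}}+\sum_{k=1}^K\bar g_k\one_{D_k}\Big)
\]
is the mean of a function in $[-K,K+1]$ that can be evaluated without further verification. An independent unlabeled sample, as used in \cite{le}, gives upper bounds on this mean and on each $d_k$, and a lower bound on $|X_C|/N$. Since $\epsilon(V)$ is nondecreasing, we may substitute these bounds into Theorems \ref{thm:recall} and \ref{thm:precision} and add their failure probabilities.

\subsection{Other Losses}
Theorem \ref{thm:holdout} and (\ref{eq:gap}) hold for any loss in $[0,1]$ determined by $M(x)$ and $T(x)$. So they also bound error rates for matching, entity resolution, and transductive classification.

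\section{Numerical Results}
Let $\delta=0.05$, and suppose that adding $v$ verified nodes changes a fraction $\omega(v)$ of the outputs. The table gives the amount added to the estimated loss, calculated from the formulas. For one holdout it is the Hoeffding version of (\ref{eq:old}), namely $\min_v[\omega(v)+\sqrt{L/(2v)}]$. For targeting it is $\epsilon(V)+d_0$, with $V_0=1/(4s_K)+\sum_{k<K}\omega(s_{k+1})^2/s_k$.
\begin{center}
\begin{tabular}{cclcc}
\hline
$\omega(v)$ & $n$ & $s_1,\dots,s_K$ & One holdout & Targeted\\ \hline
$v/n$ & $10^5$ & $200,\ 3800,\ 26000$ & 0.047 & 0.018\\
$v/n$ & $10^6$ & $600,\ 25000,\ 200000$ & 0.022 & 0.006\\
$\sqrt{v/n}$ & $10^5$ & $1,3,\dots,3^{8}$ & 0.124 & 0.048\\
$\sqrt{v/n}$ & $10^6$ & $1,3,\dots,3^{10}$ & 0.070 & 0.017\\ \hline
\end{tabular}
\end{center}
In each row, at most 4\% of the verified nodes are targeted. Both columns use worst-case variances. For accurate algorithms, the hypergeometric bounds in \cite{le} would reduce the one-holdout figures.

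\section{Discussion}\label{sec:disc}
A disagreement between holdout algorithms can be measured, and the nodes verified to measure it can then be used for training. Repeating this with shrinking batches gives precision and recall bounds whose slack is optimal, up to constants, for every modulus.

Three questions remain. Theorem \ref{thm:opt}(c) fixes the holdout sizes in advance, and random or adaptive sizes might help when $K$ is small. The proof of (b), which (c) uses, allows a node to have several true or proposed matches, so smaller slack may be possible when both are one-to-one. Finally, targeting changes the training set. Our bounds apply to the algorithm that results, but they do not say whether it is better or worse than one trained on a uniform sample.

\section*{Appendix}
We draw problems at random. A guarantee that holds for each problem also holds on average. Throughout, $S$ is the final set of $n$ verified nodes, and $o(1)$ refers to $N\to\infty$, uniformly over methods.

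\subsection*{Proof of Theorem \ref{thm:opt}(b)}
\emph{Construction.} Let $b_j=\omega(j)-\omega(j-1)$ for $j\ge1$. These numbers are nonincreasing, vanish for $j>n$, and sum to one. Form disjoint blocks $X_j\subseteq X$ of $\lfloor Nb_j\rfloor$ nodes. Draw independent uniform signs $\xi_{j,i}$ and $\tau_{x,i}$ for $1\le j\le n$, $x\in X$, and $0\le i\le n$.

The output $A(U)$ is correct on $U$ and outside the blocks. For $x\in X_j-U$, it takes $i=|U\cap X_j|$ and claims that the $i$th sign of $x$ is $\xi_{j,i}\tau_{x,i}$. Claims are expressed as matches as follows.
\begin{itemize}
\item For recall, $Y=X\times\{\pm1\}^{n+1}$, and the true match of $x$ is $(x,\tau_x)$. The output matches $x$ to every $(x,y)$ whose coordinate $y_i$ agrees with the claim.
\item For precision, $Y=X\times\{0,\dots,n\}\times\{\pm1\}$, and the true matches of $x$ are the triples $(x,i',\tau_{x,i'})$ for all $i'$. The output matches $x$ to the claimed triple only.
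\end{itemize}
In either case the score at $x$ is $(1+\xi_{j,i})/2$, and we write $R$ for the overall score. Adding $v$ nodes to $U$ affects at most $v$ blocks, whose total mass is at most $b_1+\dots+b_v=\omega(v)$. So the problem is $\omega$-stable. With $n_j=|S\cap X_j|$,
\[
R=\tfrac12+\tfrac12Z+O(n/N),\qquad Z=\sum_{j=1}^nb_j\xi_{j,n_j}.
\]

\emph{Independence.} Fix the method's random choices and all its observations. These determine $S$ and each $n_j$. For any one $j$, reverse $\xi_{j,n_j}$, and reverse $\tau_{x,n_j}$ for all $x\in X_j-S$. This changes no verified match. It does not affect runs with fewer than $n_j$ nodes in $X_j$. A run with exactly $n_j$ such nodes contains all of $S\cap X_j$, so its claims are unchanged too. The reversal therefore preserves both probability and the observations. Hence, given the observations, the $\xi_{j,n_j}$ are independent uniform signs. In particular, $Z$ is independent of $B$.

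\emph{The lower tail of $Z$.} We group terms as in \cite{ms}. Let $q=\lfloor(L-\ln2)/2\rfloor$, so that $q\ge1$, $L\le5q$, and $e^{-2q}\ge2\delta$. For $1\le i\le q$, let $Z_i$ be the part of $Z$ with $j\equiv i\pmod q$, and let $z_i$ be its standard deviation. Since the $b_j$ are nonincreasing, $z_i\ge b_i$ and $z_i^2\ge\frac1q\sum_{j\ge q}b_j^2$.

Let $f=b_j$ on $[j,j+1)$ for $j\ge q$, and let $f=0$ elsewhere. Concavity gives $\omega(v)\le\omega(q)+\int_0^vf$. Hardy's inequality states that $\int_0^\infty(\frac1v\int_0^vf)^2dv\le4\int_0^\infty f^2$. Together with the triangle inequality, it yields
\[
W_*\le\omega(q)+2\Big(L\sum_{j\ge q}b_j^2\Big)^{1/2}\le(1+2\sqrt5)\sum_iz_i\le6\sum_iz_i .
\]
Since $\E Z_i^4\le3z_i^4$, symmetry and the Paley--Zygmund inequality give $\Pr\{Z_i\le-z_i/4\}\ge(15/16)^2/6>e^{-2}$. The $Z_i$ are independent, so $\Pr\{Z\le-W_*/24\}>2\delta$.

\emph{Conclusion.} Suppose the slack is at most $W_*/50$. Since $\Pr\{Z\ge0\}\ge1/2$, independence implies that $B\ge\frac12-W_*/50-o(1)$ with probability at least $1/2$. Independently, with probability greater than $2\delta$, we have $Z\le-W_*/24$ and so $R\le\frac12-W_*/48+o(1)$. For large $N$, this gives $\Pr\{B>R\}>\delta$, contradicting validity. \hfill$\square$

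\subsection*{A Lemma for Few Holdouts}
Let $\sigma=-1$ with probability $1/2$, and let $\sigma=i$ with probability $(\omega(i+1)-\omega(i))/2$ for $0\le i<n$. The next proof uses the change-of-measure argument familiar from bandit lower bounds \cite{kcg}.

\begin{lemma}\label{lem:few}
Let $\theta:\{0,\dots,n\}\to[0,1/2]$ be nonincreasing, and set $\theta(-1)=0$. For large enough $N$, a valid method has slack at least $\E\theta(\sigma)/4$ in each of these cases:
\begin{enumerate}
\item[(i)] its holdout sizes are $u_1,\dots,u_K$, and $\sum_ku_k\theta(u_k)^2\le L/4$;
\item[(ii)] it is handed a uniform sample, it uses $K$ holdouts, and $2Ku\,\E[\theta(\sigma)^2\one_{\{\sigma\ge u\}}]\le L/4$ for all $1\le u\le n$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\gamma=\E\theta(\sigma)/4$, which we may assume is positive. Independently for each $x$, draw a copy $\sigma_x$ of $\sigma$ and an independent uniform bit $\tau_x$. Then draw a bit $h_x$ that equals $\tau_x$ with probability $(1-\theta(\sigma_x))/2$. Call this law $\Pr_\theta$, and let $\Pr_0$ be the law with $\theta$ replaced by zero.

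Let $Y=X\times\{0,1,2\}$, and let the true match of $x$ be $(x,\tau_x)$. The output $A(U)$ is correct on $U$. It matches $x\notin U$ to $(x,h_x)$ if $\sigma_x\ge n-|U|$, and to $(x,2)$ otherwise. Thus $P=R$.

For $U\subset U'$, the outputs differ only on $U'-U$ and where $n-|U'|\le\sigma_x<n-|U|$. By concavity, that interval has probability at most $\omega(|U'-U|)/2$. There are finitely many such intervals, so the problem is $\omega$-stable with probability $1-o(1)$. The choice of $S$ affects $R$ by at most $n/N$. So $R$ tends in probability to $1/4$ under $\Pr_0$ and to $1/4-2\gamma$ under $\Pr_\theta$.

Suppose the slack is at most $\gamma$. For large $N$, the event $B\ge1/4-3\gamma/2$ then has probability at least $2/3$ under $\Pr_0$. By validity, it has probability at most $2\delta$ under $\Pr_\theta$. Let $I$ be the Kullback--Leibler divergence $\mathrm{KL}(\Pr_0\|\Pr_\theta)$ of the observations. Data processing and $\delta\le1/20$ give
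\begin{equation}\label{eq:kl}
I\ge\tfrac23\ln\tfrac1{2\delta}-\ln2>L/4 .
\end{equation}

To bound $I$ from above, give the method more information. For each $x$ omitted from a run on $n-u$ nodes, reveal $\sigma_x$ and then $h_x$ if $\sigma_x\ge u$, and otherwise reveal only that $\sigma_x<u$. Verifying $x$ reveals $\tau_x$. Given the history, the nodes remain independent, each conditioned on what has been revealed about it.

Under both laws, $\sigma_x$ has the same distribution, and each of $\tau_x$ and $h_x$ alone is uniform and independent of $\sigma_x$. So an observation has the same conditional distribution under both laws unless it is the second of the two bits of some node. Call such a node \emph{exposed}. At that moment $\sigma_x$ is known, and the conditional divergence is $-\frac12\ln(1-\theta(\sigma_x)^2)\le\theta(\sigma_x)^2$. By the chain rule,
\[
I\le\E_0\sum_{x\text{ exposed}}\theta(\sigma_x)^2 .
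\]

Charge each exposed node to the holdout that first reveals $h_x$. A holdout of size $u$ omits exactly $u$ nodes of $S$, and every node charged to it is one of these and has $\sigma_x\ge u$. In case (i), this gives $I\le\sum_ku_k\theta(u_k)^2\le L/4$.

In case (ii), those $u$ nodes are determined before the run. If $h_x$ is still hidden, then all that is known about $\sigma_x$ is an event that contains $\{\sigma_x=-1\}$ and so has probability at least $1/2$. The expected charge for $x$ is therefore at most $2\E[\theta(\sigma)^2\one_{\{\sigma\ge u\}}]$. Summing over nodes and holdouts again gives $I\le L/4$. Both cases contradict (\ref{eq:kl}).
\end{IEEEproof}

\subsection*{Proof of Theorem \ref{thm:opt}(c)}
Sort the holdout sizes as $u_1\le\dots\le u_K$, and let $u_0=0$ and $u_{K+1}=n$. Define
\[
m_k=\lceil L\rceil+\sum_{i=1}^ku_i,\qquad a_k=\omega(u_{k+1})-\omega(u_k),\qquad Q=\sum_{k=0}^K\frac{a_k^2}{m_k}>0 .
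\]
For $0\le i\le n$, let
\[
\theta(i)=\tfrac12\sqrt{L/Q}\ \max\{a_k/m_k: 0\le k\le K,\ i<u_{k+1}\},
\]
where an empty maximum is zero. This function is nonincreasing. It is at most $1/2$, because $a_k/m_k\le\sqrt{Q/m_k}\le\sqrt{Q/L}$. Bounding a maximum of squares by their sum,
\[
\sum_{i=1}^Ku_i\theta(u_i)^2\le\frac L{4Q}\sum_{k=0}^K\frac{a_k^2}{m_k^2}\sum_{i=1}^ku_i\le\frac L4 .
\]
Since $\Pr\{u_k\le\sigma<u_{k+1}\}=a_k/2$, we have $\E\theta(\sigma)\ge\sqrt{LQ}/4$. By Lemma \ref{lem:few}(i), the slack is at least $\sqrt{LQ}/16$. There are finitely many lists of sizes, so one threshold for $N$ serves for all of them. In view of part (b), it remains to show that
\begin{equation}\label{eq:last}
W_K\le24W_*+6\sqrt{LQ}.
\end{equation}

Let $k(0)=0$, and write $w_i=m_{k(i)}$. Let $k(i+1)$ be the first index $k>k(i)$ with $m_k\ge\min\{2w_i,n\}$. Stop at the first $r\ge0$ with $w_{r+1}\ge n$. Since $m_{K+1}>n$, this is well defined and $r\le K$. The list $w_0,\dots,w_r$ is doubling.

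For $0\le i\le r$, the index $k=k(i+1)-1$ satisfies $u_k\le m_k<2w_i$. Since $\omega$ is subadditive,
\[
\omega(w_{i+1})\le\omega(m_k)+\omega(u_k)+a_k\le4\omega(w_i)+a_k .
\]
These indices $k$ are distinct, so (\ref{eq:dyadic}) gives
\[
\Gamma:=L\sum_{i=0}^r\frac{\omega(w_{i+1})^2}{w_i}\le64W_*^2+4LQ .
\]
The term with $i=0$ shows that $\omega(w_1)\le\sqrt{2\Gamma}$. If $r\ge1$, then $W_K\le W(w_1,\dots,w_r)\le3\sqrt\Gamma$. If $r=0$, then $\Gamma\ge1/2$ and $W_K\le W(n)\le2\le3\sqrt\Gamma$. This proves (\ref{eq:last}). \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:uniform}}
Let $t=\frac12\min\{1,\sqrt{L/(Kv\,\omega(v))}\}$ and $\theta(i)=t\,\one_{\{0\le i<v\}}$. For every $u\ge1$,
\[
2Ku\,\E[\theta(\sigma)^2\one_{\{\sigma\ge u\}}]\le Kv\,\omega(v)\,t^2\le L/4 .
\]
By Lemma \ref{lem:few}(ii), the slack is at least $\E\theta(\sigma)/4=t\,\omega(v)/8$, which is the stated bound. \hfill$\square$

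\end{document}
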